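\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\eps{\varepsilon}
\def\Rb{\overline{R}}
\def\Ru{\underline{R}}

\begin{document}
\parindent0mm
\parskip1.5mm

\title{A Sharp Double-Spending Threshold for the Tangle with Random Tip Selection and a Rate-Limited Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much power an adversary needs to reverse a settled conflict on the Tangle when honest users select tips uniformly at random. The setting is the stochastic model of Ferraro, King and Shorten, with honest arrival rate $\lambda$ and fixed delay $h$. A main sub-DAG competes with $d$ conflicting sub-DAGs, which here start from one tip each. We add an adaptive adversary that may issue $\eps\lambda h$ transactions per delay period and cannot withhold them. Let $\lambda h\to\infty$, $\eps\to0$ and $d/(\lambda h)^2\to\kappa<1$, and let $\Gamma$ be the smaller of $\sqrt d$ and the number of delay periods available for the attack. We prove that there is a sharp threshold at
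\[
\eps\ln\Gamma=\tfrac{27}{8}\left(\sqrt{1-\kappa}-\ln(1+\sqrt{1-\kappa})\right).
\]
Below it, with high probability and against every strategy, the main sub-DAG keeps a majority of the honest traffic throughout the attack, up to times exponential in $\lambda h$. Above it, an explicit strategy destroys that majority. If also $d\le(\lambda h)^2/\ln^7(\lambda h)$, the strategy moves almost all honest traffic to a sub-DAG chosen by the adversary. In particular, no positive adversarial rate is tolerated uniformly in $d$.
\end{abstract}

\section{Introductory remarks}

A distributed ledger must choose between incompatible transactions, and its choice must last. In the Tangle \cite{Popov}, a ledger built on a directed acyclic graph (DAG), incompatible transactions split the graph into sub-DAGs that can never be joined. Ferraro, King and Shorten \cite{FKS} asked whether random tip selection, with no other mechanism, eliminates all but one of them. They introduced a stochastic model of the competition. For its fluid approximation they proved that a static state with one surviving sub-DAG is locally stable, and that static states with several survivors are unstable.

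Someone who accepts a payment or a deposit on such a ledger needs to know how hard an adversary must push to dislodge the winner. For Bitcoin, the familiar answer is a fixed fraction of the total power. We show that the model of \cite{FKS} behaves differently, even when the adversary is forbidden to release transactions in bulk. An adversary whose rate is a small fraction $\eps$ of the honest rate can always win at high load, provided it has enough time and enough conflicting sub-DAGs. The time needed is
\[
h\,\exp\big((c_*+o(1))/\eps\big),\qquad c_*=\tfrac{27}{8}(1-\ln2)=1.0356\ldots,
\]
and the number of sub-DAGs needed is $\exp((2c_*+o(1))/\eps)$. No strategy improves either exponent. Here the arrival rate tends to infinity first, and then $\eps\to0$.

\subsection{Motivational example: spending one coin many times}

The following informal calculation explains the effect. Let $n=\lambda h$ and measure time in delay periods. Suppose that one coin has been spent many times, and that each spend is the root of a rival sub-DAG. An honest user needs two compatible tips, so a sub-DAG with $v$ tips attracts traffic in proportion to $v^2$. Call this its weight. The main sub-DAG has about $2n$ tips. It is in danger once the rivals have total weight of order $n^2$.

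A rival with $v\ll n$ tips costs $v$ transactions to build, and honest users halve its tip count in a time of order $n/v$. In that time the adversary can build about $\eps n^2/v^2$ such rivals. Their total weight is of order $\eps n^2$ whatever the value of $v$, so no single size is dangerous.

The adversary can, however, use the sizes $v,2v,4v,\dots$ in turn. The durations of these stages decrease geometrically, so a fixed part of the weight built at each stage is still present at the end. After order $1/\eps$ stages the total weight reaches $n^2$. The work of this paper is to find the best attack of this kind and to prove that no other attack beats it.

\subsection{Related work}

Popov \cite{Popov} observed that an attacker can distort random tip selection by producing many tips. He also described parasite chains, which are built in secret, and a splitting attack that keeps two branches in balance. Parasite chains under random walk selection are analysed in \cite{Cullen}, and the two selection rules are compared in \cite{Kusmierz}. Bramas \cite{Bramas} proved that a constantly active honest majority is necessary for security. An adversary that can hoard tips and release them at once clearly defeats random selection. We study the case where issuance is capped, which is the purpose of access control schemes such as \cite{Access}. Later versions of the protocol resolve conflicts by weighted voting \cite{Tangle2} and are outside our scope.

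For a Tangle without conflicts, King \cite{King} proved the fluid limit and its global stability, Feng and King \cite{FengKing} treated random delays, and M\"uller et al.\ \cite{Muller} proved stability of local tip pools. The identity (\ref{eq:LY}) below is the version for several types of one in \cite{King}.

The closest adversarial model is the tips inflation attack of Ferraro, Penzkofer, King and Shorten \cite{FPKS}, where an adversary with a fixed share of the traffic approves only old sites. Our attack uses the same basic move. There are no conflicts in \cite{FPKS}, and with two parents its fluid model has a stable equilibrium whenever honest users hold a majority. We know of no earlier matching upper and lower bounds on the power needed to reverse a conflict in the model of \cite{FKS}. The exponential martingale and barrier methods used below are standard.

Our contributions all concern the stochastic model at high arrival rate.
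\begin{itemize}
\item A security theorem against every adaptive adversary of small rate below an explicit threshold (Theorem \ref{thm:safe}).
\item An attack that succeeds above the same threshold (Theorem \ref{thm:attack}).
\item A capacity bound: if the number of rivals exceeds $(\lambda h)^2$ by a constant factor, the main sub-DAG collapses with no adversary at all (Theorem \ref{thm:cap}).
\end{itemize}

\subsection{Organization}

Section \ref{sec:model} defines the model and the threshold. Section \ref{sec:tools} gives estimates for small and large sub-DAGs. Section \ref{sec:safe} proves security, and Section \ref{sec:attack} constructs the attack. Section \ref{sec:end} discusses limitations and open questions.

\section{The Tangle with conflicts and an adversary}
\label{sec:model}

\subsection{Random tip selection with conflicts}

We take $h$ as the unit of time, so honest transactions are created by a Poisson process of rate $n=\lambda h$. Each site has a type in $\{0,1,\dots,d\}$, and different types are incompatible. As in \cite{FKS}, an honest transaction draws two tips independently and uniformly, and repeats the draw instantaneously until their types agree. It takes that type and is attached one unit of time later. Its parents then cease to be tips, if they have not already done so.

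Type $0$ is the \emph{main} sub-DAG. It grows alone from a single site, starting at time $-3$; any fixed earlier time would only change some constants in the proofs. At time $0$ the \emph{rivals} $1,\dots,d$ appear. Each consists of one free tip, called its root.

For type $i$ at time $t$ we use the following right-continuous variables.
\begin{itemize}
\item[1)] $L_i$ is the number of tips.
\item[2)] $X_i$ is the number of free tips, that is, tips not yet selected as a parent, and $W_i=L_i-X_i$.
\item[3)] $P_i$ is the number of transactions created in $(t-1,t]$, which are not yet attached.
\item[4)] $Y_i=X_i+P_i$ is the number of transactions not yet selected as a parent.
\item[5)] $S=\sum_jL_j^2$, $\rho=n/S$ and $\Lambda(t)=\int_0^t\rho$.
\item[6)] $p_i=L_i^2/S$ is the \emph{share} of type $i$, the probability that an honest transaction joins it.
\end{itemize}
The tips at time $t+1$ are exactly the transactions that are created but unselected at time $t$. Every tip that is not free has been selected by an unattached transaction. Hence
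\begin{equation}\label{eq:LY}
L_i(t+1)=Y_i(t)\ge1,\qquad W_i\le2P_i ,
\end{equation}
where we put $Y_i=1$ on $[-1,0)$ for the rivals. Each ordered pair of tips of equal type is selected at rate $\rho$. So honest transactions of type $i$ arrive at rate $\rho L_i^2$. They raise $Y_i$ by one at rate $\rho W_i^2$ and lower it by one at rate $\rho X_i(X_i-1)$.

\subsection{The adversary}

At positive times an adversary creates further transactions, at most $\eps n$ of them in any interval $(t,t+1]$. It sees the entire past and may randomize. For each transaction it chooses a type and any two attached sites of that type as parents; these need not be tips. The transaction is attached one unit of time later and is counted in the variables above. Thus (\ref{eq:LY}) remains true, and every transaction changes just one $Y_i$, by at most one.

The adversary \emph{feeds} a rival when it uses the root of that rival as both parents. Every feed of type $i$, except possibly the first, raises $Y_i$ by one.

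\subsection{The threshold}

Define
\[
l=L_0/n,\qquad y=Y_0/n,\qquad q=n^{-2}\sum_{i\ge1}L_i^2,\qquad s=l^2+q ,
\]
with $q=0$ before time $0$. Then $\rho=1/(ns)$. If $q$ were frozen at a value $z$, a static state of the main sub-DAG would satisfy $l=2p_0=2l^2/(l^2+z)$. This has no positive root when $z>1$. For $z\le1$ its largest root is $\ell(z)$, where
\[
\ell(z)=1+\sqrt{(1-z)_+},\qquad \ell(z)^2+z=2\ell(z)\quad(z\le1).
\]
The threshold function is
\begin{equation}\label{eq:theta}
\theta(\kappa)=\frac{27}{16}\int_\kappa^1\frac{dz}{\ell(z)}
=\frac{27}{8}\left(\sqrt{1-\kappa}-\ln\big(1+\sqrt{1-\kappa}\big)\right).
\end{equation}
Let $H\in[1,\infty]$ be the time available for the attack, and let $\Gamma=\min\{H,\sqrt d\}$. Theorems \ref{thm:safe} and \ref{thm:attack} concern any sequence of parameters $(n,\eps,d,H)$ with $d\ge1$ and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad\eps\to0,\qquad d/n^2\to\kappa\in[0,1).
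\end{equation}
The letters $c,C$ denote positive constants that do not vary along the sequence.

\section{The mathematics of competing sub-DAGs}
\label{sec:tools}

In this section $\bar t\ge1$ is a deterministic time horizon. We will often bound a process by examining an excursion above a continuous curve. The increment over an excursion is measured from the left limit at its starting time, so it includes the initial jump.

\subsection{Fluctuations}

\begin{lemma}\label{lem:mart}
Let $M$ be a compensated sum of jumps of size at most $2$, occurring at total rate at most $2n$, and let $\langle M\rangle$ be its predictable quadratic variation. Let $0<a\le1/2$ and $x>0$. Outside an event of probability $Cn\bar t e^{-ax}$,
\[
|M(t_2)-M(t_1)|\le a\big(\langle M\rangle(t_2)-\langle M\rangle(t_1)\big)+x
\qquad\text{for all }-3\le t_1<t_2\le\bar t .
\]
\end{lemma}

\emph{Proof:} Put $G=\pm M-a\langle M\rangle$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the process $e^{aG}$ is a supermartingale. So after a given stopping time, $G$ rises by $x-10$ with probability at most $e^{-a(x-10)}$. Apply this at every jump time and every multiple of $1/n$ up to $\bar t$. The expected number of these times is at most $Cn\bar t$. Between any $t_1$ and the next such time, $G$ changes by at most $10$. \hfill$\square$

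Let $E_\delta$ be the event that, over every interval of length at most one in $[-3,\bar t]$, each of the following martingales changes by at most $\delta n$: the compensated number of honest transactions, the same for each type, and the compensated honest jumps of each $Y_i$. By Lemma \ref{lem:mart} with $a=\delta/16$ and $x=\delta n/2$, the event $E_\delta$ fails with probability at most $Cdn\bar t e^{-\delta^2n/32}$.

\subsection{Small sub-DAGs}

Honest traffic makes a small sub-DAG shrink at a rate close to $\rho Y_i^2$. To account for the delay, fix $0<\gamma\le1/100$ and define
\[
A_i(t)=\sum_{t'\le t}e^{1-(t-t')},\qquad V_i=Y_i+\gamma A_i ,
\]
where the sum runs over the creation times of the transactions of type $i$, excluding the initial site. Then
\begin{equation}\label{eq:A}
P_i(t)\le A_i(t)\le\sum_{k\ge0}e^{1-k}P_i(t-k),\qquad P_i\le Y_i .
\end{equation}
A transaction changes $V_i$ by at most $1+3\gamma$. Dropping the index $i$, the drift of $V$ apart from adversarial jumps is
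\[
B=\rho\big(W^2-X(X-1)+e\gamma L^2\big)-\gamma A .
\]
We have $W\le2A$, $X\le V$ and $V^2-X^2\le2(1+\gamma)VA$, and also
\begin{equation}\label{eq:L2}
L^2\le2V^2+8A^2 .
\end{equation}
Therefore $B\le\rho V-(1-6\gamma)\rho V^2+\rho A(4.24A+2.02V)-\gamma A$. If $\rho V\le\gamma^2/10$, then $\rho A\le\gamma/10$, and so
\begin{equation}\label{eq:B}
B\le\rho V-(1-6\gamma)\rho V^2-\gamma A/2 .
\end{equation}

\begin{lemma}\label{lem:small}
Let $x\ge10$. Outside an event of probability $Cdn\bar t e^{-x/32}$, the following holds for every type $i$ and all $0\le t_1<t_2\le\bar t$. Let $F$ be the number of adversarial transactions of type $i$ created in $(t_1,t_2]$.
\begin{itemize}
\item[(i)] If $6\le V_i\le\gamma^2/(10\rho)$ on $(t_1,t_2)$, then
\[
V_i(t_2)-V_i(t_1)\le-\frac12\int_{t_1}^{t_2}\rho V_i^2\,dt+2F+x .
\]
\item[(ii)] If $F=0$ and $\rho\,(V_i(t_1)+2x)\le\gamma^2/10$ on $(t_1,t_2)$, then
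\[
V_i(t_2)\le\min\left\{V_i(t_1)+2x,\ \frac{9}{\Lambda(t_2)-\Lambda(t_1)}+3x\right\}.
\]
\end{itemize}
\end{lemma}

\emph{Proof:} Apply Lemma \ref{lem:mart} with $a=1/32$ to the honest jumps of $V_i$. Under the hypothesis of (i), inequality (\ref{eq:L2}) shows that $\langle M\rangle$ grows at rate at most $4\rho L^2\le8\rho V^2+4\gamma A$. Adding $1/32$ of this to (\ref{eq:B}) gives at most $-\rho V^2/2$ when $V\ge6$. This proves (i).

Now let $F=0$. As long as $\rho V_i\le\gamma^2/10$, part (i) shows that an excursion above a level $v\ge6$ stays below $v+2+x$. Taking $v=\max\{6,V_i(t_1)\}$ shows that there is no first time at which $V_i$ exceeds $V_i(t_1)+2x$.

For $v\ge x$, part (i) also shows that $V_i$ passes from at most $2v$ to at most $v$ while $\Lambda$ increases by at most $4/v$. Summing over the levels $2^kv$, we see that $V_i$ reaches $[0,v]$ while $\Lambda$ increases by at most $8/v$. Afterwards it stays below $v+2+x$. Take $v=\max\{x,9/(\Lambda(t_2)-\Lambda(t_1))\}$. \hfill$\square$

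\subsection{The main sub-DAG}

The main sub-DAG follows the root $\ell(q)$ while $q$ moves slowly, and collapses when the root disappears.

\begin{lemma}\label{lem:main}
Given $0<\alpha\le1/20$ and $K\ge1$, there are $\delta>0$ and $T<\infty$ with the following property. Suppose that $n\ge1/\delta$, that $E_\delta$ holds, and that the adversary creates at most $\delta n$ transactions per unit interval. Let $0\le t\le\bar t$, and suppose that $q\le K$ on $[0,t]$.
\begin{itemize}
\item[(i)] We have $y\le5$ on $[-2,t]$.
\item[(ii)] If $q\le1-\alpha$ on $[0,t]$, then $y\ge1-\alpha/4$ on $[-2,t]$. If in addition $t\ge T$ and $q$ varies by at most $\alpha^2$ on $[t-T,t]$, then $|s(t)-2\ell(q(t))|\le20\alpha$.
\item[(iii)] If $t\ge T$ and $q\ge1+\alpha$ on $[t-T,t]$, then $y(t)\le\alpha$.
\end{itemize}
\end{lemma}

\emph{Proof:} We have $W^2-X(X-1)=L(L-2Y+2P)+X$, and $P_0(t)/n$ is within $2\delta$ of $\int_{t-1}^tp_0$. Hence
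\begin{equation}\label{eq:y}
y(t_2)-y(t_1)=\int_{t_1}^{t_2}\frac ls\left(l-2y+2\int_{t-1}^tp_0+e_1(t)\right)dt+e_2 ,
\end{equation}
where $|e_1|\le5\delta$ and $|e_2|\le2\delta(1+t_2-t_1)$. Put
\[
\Phi(b,z)=\frac{2b^2}{b^2+z}-b=\frac{b\,\big(1-z-(b-1)^2\big)}{b^2+z}.
\]
Let $b(t)$ take values in $[\alpha/2,5]$ and have Lipschitz constant at most $\delta$. Let $g>0$, and take $\delta$ small in terms of $g,\alpha,K$. We claim:
\begin{quote}
If $y\le b$ on $[t_1-2,t_1]$, $z\le q\le K$ on $[t_1-1,t_2]$, and $\Phi(b,z)\le-g$ on $[t_1,t_2]$, then $y\le b+2\delta$ on $[t_1,t_2]$.
\end{quote}
Consider a time before the first violation at which $y>b$. By (\ref{eq:LY}), $l\le b+4\delta$ during the preceding unit of time, so $\int_{t-1}^tp_0\le b^2/(b^2+z)+C\delta$. The bracket in (\ref{eq:y}) is therefore at most $\Phi(b,z)+C\delta\le-g/2$. Since $\Phi<0$, we also have $l\ge y-P_0/n\ge b/2-C\delta\ge b/3$. Thus $l/s\ge c$, with $c$ depending only on $\alpha$ and $K$. After a time $\Delta$ in an excursion above $b$, it follows that
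\[
y-b\le2\delta+(3\delta-cg/2)\Delta\le2\delta .
\]
This proves the claim.

There is a symmetric lower bound. If $y\ge b$ on $[t_1-2,t_1]$, and if $q\le z\le1$, $y\le5$ and $\Phi(b,z)\ge g$ throughout, then $y\ge b-2\delta$. The proof is the same, with $l/s\ge c$ now following from $b-3\delta\le l\le5$.

On $E_\delta$ we have $1-\delta\le y\le4$ on $[-2,0]$, because $Y_0$ lies between $P_0$ and the total number of sites created. The upper bound with $b=4$ and $z=0$ gives (i). The lower bound with $b=1-\delta$ and $z=1-\alpha$ gives $y\ge1-3\delta$, and hence the first part of (ii).

For the rest take $T=5/\delta+4$, and start the barriers at time $t-T+1$. For (iii), move $b$ down from $5$ to $\alpha/2$ at speed $\delta$, with $z=1+\alpha$. For (ii), let $z_-$ and $z_+$ be the minimum and maximum of $q$ on $[t-T,t]$. Move an upper barrier from $5$ to $\ell(z_-)+\alpha/2$, and a lower barrier from $1-3\delta$ to $\ell(z_+)-\alpha/2$. In each case $g$ can be chosen to depend only on $\alpha$. Since $|\ell(z)-\ell(z')|\le|z-z'|^{1/2}$, we obtain $|l(t)-\ell(q(t))|\le2\alpha$. Finally, $s-2\ell(q)=l^2-\ell(q)^2$. \hfill$\square$

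\section{Security below the threshold}
\label{sec:safe}

The main tool is the potential
\[
\varphi(v,R)=\frac{v^2}{(1+vR)^2}.
\]
If a sub-DAG of size $v$ obeys $dv/d\Lambda=-v^2$, then $\varphi(v,R)$ is its squared size after $\Lambda$ has increased by $R$. Differentiation gives
\begin{equation}\label{eq:phi}
\varphi_v=\frac{2v}{(1+vR)^3}\le\frac8{27R},\qquad
\varphi_R=-v^2\varphi_v,\qquad
\varphi_{vv}\le\frac2{(1+vR)^4}.
\end{equation}

\begin{theorem}\label{thm:safe}
Assume (\ref{eq:regime}) and $\limsup\eps\ln\Gamma<\theta(\kappa)$. There is $c>0$ such that, for all large $n$ and every strategy of the adversary, with probability at least $1-e^{-cn}$,
\[
p_0(t)>1/2\qquad\text{for all }0\le t\le\min\{H,e^{cn}\}.
\]
\end{theorem}

\emph{Remark:} The bound $8/(27R)$ limits what one transaction can contribute to the rivals' weight at a later deadline, wherever that transaction is placed. It is attained when $vR=1/2$. The attack in the next section keeps the sub-DAGs that it is feeding at this size.

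\emph{Proof:} Choose $\alpha\le1/20$ so small that $\kappa+\alpha<1-3\alpha$ and, for large $n$,
\begin{equation}\label{eq:alpha}
(1+12\alpha)\,\eps\ln(4\Gamma)\le\frac{27}{16}\int_{\kappa+\alpha}^{1-3\alpha}\frac{dz}{\ell(z)} .
\end{equation}
Take $\delta$ and $T$ from Lemma \ref{lem:main} with $K=1$. Next choose $\gamma$ small in terms of $\alpha$, and then $\eta\le10^{-4}\gamma^2$ small in terms of $\alpha$ and $T$.

Put $\bar t=\min\{H,e^{cn}\}$. We work on $E_\delta$ and discard the exceptional events of the applications of Lemmas \ref{lem:mart} and \ref{lem:small} below. Each application has $a$ constant and $x$ proportional to $n$. The total probability discarded is at most $Cn^3\bar t^{\,2}e^{-c'n}$, where $c'>0$ depends neither on $c$ nor on the strategy. This is less than $e^{-cn}$ if $c$ is small.

Let $\tau$ be the first time at which $q>1-\alpha$. Since $q=d/n^2$ on $[0,1]$, we have $\tau\ge1$. All times in Steps 1--4 are less than $\tau$ and at most $\bar t$. At such times Lemma \ref{lem:main} gives $l^2>q$, that is, $p_0>1/2$. It also gives
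\begin{equation}\label{eq:rho}
1/(26n)\le\rho\le2/n .
\end{equation}
It is enough to prove that $q(t+1)\le1-\alpha$ at each such time $t$, for this forces $\tau>\bar t$.

\emph{Step 1: every rival stays small.} Apply Lemma \ref{lem:small}(i) with $x=\eta n/4$. While $\eta n/2\le V_i\le\eta n$, the integral term is at most $-\eta^2n/208$ per unit time. The adversary contributes at most $2\eps n=o(n)$ per unit interval. Hence an excursion above $\eta n/2$ cannot reach $\eta n$, and
\begin{equation}\label{eq:max}
V_i\le\eta n\qquad(i\ge1).
\end{equation}
In particular, (\ref{eq:B}) holds for every rival.

At most $2n$ transactions are created per unit interval. By (\ref{eq:LY}) and (\ref{eq:max}), $q$ therefore changes by at most $4\eta$ per unit interval, up to time $t+1$. Also $\sum_iA_i\le9n$ by (\ref{eq:A}). Since $V_i^2-Y_i^2\le2\gamma A_iV_i$, we get
\begin{equation}\label{eq:Vq}
q(t+1)\le n^{-2}\sum_{i\ge1}V_i(t)^2\le q(t)+5\eta .
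\end{equation}
For $\eta$ small, Lemma \ref{lem:main}(ii) now gives
\begin{equation}\label{eq:s}
s(t)\le2\ell(q(t))+20\alpha\qquad(t\ge T).
\end{equation}

\emph{Step 2: the total excess of tips.} Let $Z=\sum_{i\ge1}(V_i-1)$, so that $Z(0)=0$. By (\ref{eq:B}), $B_i\le\rho\,(6\gamma-(V_i-1)^2/2)$. The Cauchy--Schwarz inequality, (\ref{eq:rho}) and $d\le n^2$ give
\[
\sum_{i\ge1}B_i\le12\gamma n-\frac{Z^2}{52nd}.
\]
This is at most $-3\gamma n$ when $Z\ge28n\sqrt{\gamma d}$. By Lemma \ref{lem:mart}, the honest martingale part of $Z$ changes by at most $\gamma n$ per unit interval. The adversary adds at most $\gamma n$ more. Examining excursions above $28n\sqrt{\gamma d}$, we conclude that
\begin{equation}\label{eq:Z}
Z\le30n\sqrt{\gamma d}.
\end{equation}

\emph{Step 3: one potential for each deadline.} Put $\Rb=(2+\gamma^{1/4}\sqrt d)/n$. For large $n$ we have $\Rb\le2\gamma^{1/4}\le1$. For each integer $1\le j\le2\bar t+2$, define
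\[
R(t)=\frac jn-(1-6\gamma)\Lambda(t),\qquad
\psi(t)=n^{-2}\sum_{i\ge1}\varphi(V_i(t),R(t))
\]
on the window of times for which $1/n\le R(t)\le\Rb$.

The window begins either at time $0$, when $\psi\le d/n^2$, or when $R=\Rb$. In the second case, $\varphi(v,\Rb)\le1+(v-1)/\Rb$ and (\ref{eq:Z}) give $\psi\le d/n^2+30\gamma^{1/4}$. So in both cases $\psi\le\kappa+\alpha$ initially. The initial value $R_{\rm in}$ of $R$ satisfies $nR_{\rm in}\le\min\{2+\sqrt d,2H+2\}\le4\Gamma$. Thus $u=\ln(R_{\rm in}/R)$ satisfies
\[
0\le u\le\ln(4\Gamma),\qquad \frac{dt}{nR}=\frac{s\,du}{1-6\gamma}.
\]
We bound the three contributions to an increment of $\psi$.

First consider the drift. If $w\ge0$ and $|w-V|\le2$, then $1+VR\le3(1+wR)$. By Taylor's formula, (\ref{eq:L2}), (\ref{eq:B}) and (\ref{eq:phi}), the drift of $\varphi(V,R)$ apart from adversarial jumps is at most
\[
\varphi_v\,\big(\rho V-\gamma A/2\big)+\frac{324\,\rho\,(2V^2+8A^2)}{(1+VR)^4}.
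\]
Here the motion of $R$ has cancelled the quadratic term of (\ref{eq:B}). We have $\varphi_v\ge2/(1+VR)^4$ and $\rho A\le2\eta/\gamma\le\gamma/5000$, so the terms containing $A$ have a nonpositive sum. The other terms total at most $650\rho\varphi$. Since $\psi\le2$ by (\ref{eq:Vq}), the drift adds at most $C\Rb\le C\gamma^{1/4}$ to $\psi$ over any part of the window, with $C$ absolute.

Next consider the honest martingale part of $n\psi$. Its jumps are at most $1/(nR)\le1$. By (\ref{eq:rho}), its predictable variation is at most
\[
\int\frac{n\,dt}{(nR)^2}\le28\int_{1/n}^\infty\frac{dR}{R^2}=28n .
\]
By Lemma \ref{lem:mart} it contributes at most $\gamma$ to any increment of $\psi$.

Finally, an adversarial transaction raises $n^2\psi$ by at most $8(1+3\gamma)/(27R)$. The function $1/R$ is increasing and at most $n$. Splitting $[t_1,t_2]$ into unit intervals, we find that the sum of $1/R$ over the adversarial transactions in $[t_1,t_2]$ is at most $\eps n\big(\int_{t_1}^{t_2}dt/R+2n\big)$. So the adversary adds at most
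\[
(1+10\gamma)\frac{8\eps}{27}\int_{u(t_1)}^{u(t_2)}s\,du+2\eps
\]
to $\psi$. Times before $T$ contribute at most $T$ to this integral. At later times, (\ref{eq:Vq}) gives $q\ge\psi-5\eta$, and then (\ref{eq:s}) gives $s\le2\ell(\psi)+21\alpha$.

For $\gamma$ small and $n$ large, the three bounds combine to give
\begin{equation}\label{eq:psi}
\psi(t_2)-\psi(t_1)\le(1+12\alpha)\frac{16\eps}{27}\int_{u(t_1)}^{u(t_2)}\ell(\psi)\,du+\alpha
\end{equation}
for all $t_1<t_2$ in the window.

\emph{Step 4: comparison.} Let $z(u)$ solve
\[
z'=(1+12\alpha)\frac{16\eps}{27}\,\ell(z),\qquad z(0)=\kappa+\alpha .
\]
By (\ref{eq:alpha}), $z\le1-3\alpha$ on $[0,\ln(4\Gamma)]$. During an excursion of $\psi$ above $z$ we have $\ell(\psi)\le\ell(z)$. So (\ref{eq:psi}) gives $\psi\le z+\alpha\le1-2\alpha$ throughout every window.

Given $t$, choose $j$ so that $1/n\le R(t)<2/n$. By (\ref{eq:max}), $V_i^2\le(1+2\eta)^2\varphi(V_i,R)$ at that time. Then (\ref{eq:Vq}) gives
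\[
q(t+1)\le(1+2\eta)^2(1-2\alpha)\le1-\alpha ,
\]
as required. \hfill$\square$

\section{Double spending above the threshold}
\label{sec:attack}

\subsection{An optimal attack}

\begin{theorem}\label{thm:attack}
Assume (\ref{eq:regime}) and $\liminf\eps\ln\Gamma>\theta(\kappa)$, and fix $\xi>0$. There are $c>0$ and a strategy of the adversary such that, for all large $n$, the following statements hold with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] At some time $t_*\le\Gamma$, every type has share at most $\xi$.
\item[(b)] If $\kappa>0$, the adversary stops at time $t_*$, and every share remains at most $\xi$ throughout $[t_*,e^{cn}]$.
\item[(c)] If $d\le n^2/\ln^7n$, then $p_1\ge1-\xi$ throughout $[\Gamma,n^2]$.
\end{itemize}
\end{theorem}

\emph{Remark:} Part (c) is a completed double spend: almost all honest users have left the original transaction and approve a conflicting one. In that case the adversary keeps issuing transactions after $t_*$. In case (b) the ledger is left with no leading sub-DAG, at no further cost to the adversary.

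\emph{Proof:} We use $\gamma=1/100$ and, unless stated otherwise, $\bar t=n^2$ and $x=\ln^2n$. We discard the exceptional events of Lemmas \ref{lem:mart} and \ref{lem:small}, and the complements of $E_\delta$ for finitely many fixed $\delta$. Their total probability is smaller than every power of $1/n$. All error terms are uniform in time and in the type.

\emph{Step 1: the strategy.} Fix $\theta(\kappa)<\theta_2<\theta_3<\liminf\eps\ln\Gamma$. By (\ref{eq:theta}), for small enough $\alpha>0$ there is a smooth function $f:[0,\infty)\to[1/4,4]$ such that
\[
f\le2\ell-30\alpha,\qquad f=\tfrac14\ \text{ outside }(\kappa+\alpha,1-2\alpha),\qquad
\theta_1:=\frac{27}8\int_\kappa^{1+3\alpha}\frac{dz}{f(z)}<\theta_2 .
\]
Let $z(u)$ solve $z'=\frac8{27}f(z)$ with $z(0)=\kappa$, so that $z(\theta_1)=1+3\alpha$. For this proof define
\[
\Rb=e^{\theta_2/\eps}/n,\qquad D=e^{(\theta_2-\theta_1)/\eps},\qquad \Ru=D/n,\qquad
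R(t)=\Rb-\Lambda(t),\qquad u=\eps\ln(\Rb/R).
\]
Let $t_*$ be the time at which $R=\Ru$, that is, $u=\theta_1$. Note that $D$ grows faster than every power of $1/\eps$. Since $e^{\theta_3/\eps}\le\Gamma\le n$, we have $\eps\ge\theta_3/\ln n$ and $\Rb\le n^{-2\nu}$ for a constant $\nu>0$.

For $\Ru\le R\le\Rb$ put
\[
m(R)=\tfrac43\,\eps f(z(u))\,n^2R^2 .
\]
Then $m'(R)=(2+O(\eps))m(R)/R>0$, and $1\le m(R)\le6\eps e^{2\theta_2/\eps}\le d$ for large $n$. At time $t<t_*$ the adversary feeds each type $1\le i\le m(R(t))$ at random times, with intensity $3\rho/(4R^2)$. The total intensity is at most
\begin{equation}\label{eq:feed}
\eps n\,f(z(u))/s .
\end{equation}
We first analyse this rule without the cap on the adversary's rate. Step 3 shows that it respects the cap outside the discarded events. The actual strategy follows the rule and gives up if it is about to exceed the cap.

Let $\tau$ be the smaller of $t_*$ and the first time $t\ge0$ at which $s\notin[1/2,28]$, and stop the rule at $\tau$. Before $\tau$ we have $1/(28n)\le\rho\le2/n$, so
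\begin{equation}\label{eq:tau}
\tau\le28e^{\theta_2/\eps}=o(e^{\theta_3/\eps}).
\end{equation}
By (\ref{eq:feed}) and Lemma \ref{lem:mart}, there are $O(\eps n)$ feeds per unit interval. Thus Lemma \ref{lem:main} is available.

\emph{Step 2: the rivals follow the schedule.} We show that
\begin{equation}\label{eq:qz}
q(t)=z(u(t))+o(1)\qquad(0\le t\le\tau).
\end{equation}
For $1\le i\le m(\Rb)$, let $r_i$ be the least $R\in[\Ru,\Rb]$ with $m(R)\ge i$. Type $i$ is fed while $R\ge r_i$. Define
\[
\beta_i=\frac1{\max\{R,r_i\}},\qquad
v_i=\begin{cases}1/(2R),&R\ge r_i,\\ 1/(3r_i-R),&R<r_i.\end{cases}
\]
Then $\beta_i$ is nondecreasing in time, $n^{2\nu}\le\beta_i\le n/D$, and $\beta_i/3\le v_i\le\beta_i/2$. Moreover
\begin{equation}\label{eq:v}
\frac{dv_i}{d\Lambda}=-v_i^2+\frac{3}{4R^2}\mathbf 1_{\{R\ge r_i\}},\qquad
\int_0^t\beta_i^2\,d\Lambda\le2\beta_i(t).
\end{equation}

Work up to $\tau$ or the first time at which $Y_i>2\beta_i$, whichever is earlier. By (\ref{eq:LY}), $L_i\le2\beta_i$. So transactions of type $i$, honest or fed, have intensity at most $5\rho\beta_i^2\le10\beta_i/D$. Lemma \ref{lem:mart} gives $P_i\le15\beta_i/D+\ln^2n=o(\beta_i)$. Since $X_i=Y_i-P_i$ and $W_i\le2P_i$, the honest drift of $Y_i$ is $-\rho\,(Y_i^2+o(\beta_i^2))$.

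The martingale part of $Y_i$, including the feeds, has predictable variation at most $10\beta_i(t)$ at time $t$. It is therefore $o(\beta_i)$, by Lemma \ref{lem:mart} with $a=n^{-\nu}$ and $x=n^\nu\ln^2n$. Comparing with (\ref{eq:v}), the difference $\Delta_i=Y_i-v_i$ satisfies
\[
\Delta_i(t)=\Delta_i(0)-\int_0^t(Y_i+v_i)\,\Delta_i\,d\Lambda+\mathcal E_i(t),
\qquad\sup_{[0,t]}|\mathcal E_i|=o(\beta_i(t)).
\]
The integral term always moves $\Delta_i$ towards zero. Starting from the last change of sign, or from time $0$, we obtain
\begin{equation}\label{eq:Yv}
|Y_i-v_i|\le\frac1{2\Rb}+o(\beta_i).
\end{equation}
Since $1/\Rb\le\beta_i$, this shows that $Y_i$ never exceeds $2\beta_i$. Hence (\ref{eq:Yv}) holds up to $\tau$.

The sequence $v_i$ is monotone in $i$, so comparison of a sum with an integral gives
\[
\sum_iv_i^2=\frac{m(R)}{4R^2}+\int_R^{\Rb}\frac{m'(r)\,dr}{(3r-R)^2}+O(R^{-2}).
\]
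The first term is $O(\eps n^2)$ and the last is $O(n^2/D^2)$. In the integral, use $m'(r)=(\frac83+O(\eps))\eps fn^2r$ and $(3r-R)^{-2}=(3r)^{-2}+O(R/r^3)$. This gives
\begin{equation}\label{eq:sum}
n^{-2}\sum_iv_i^2=\frac8{27}\int_0^uf(z(w))\,dw+o(1)=z(u)-\kappa+o(1).
\end{equation}
In particular $\sum_i\beta_i^2=O(n^2)$. Also $m(\Rb)/\Rb^2=O(\eps n^2)$. So (\ref{eq:Yv}) gives $\sum_i(Y_i-v_i)^2=o(n^2)$, and (\ref{eq:sum}) holds with $Y_i$ in place of $v_i$.

There remain $d-o(n^2)$ rivals that are never fed. By Lemma \ref{lem:small}(ii), each has $V_i\le3\ln^2n$. By Lemma \ref{lem:mart}, together they receive $O(d\Rb\ln^4n+\ln^2n)$ transactions. Each of these changes $\sum_iY_i^2$ by $O(\ln^2n)$. These rivals therefore contribute $\kappa+o(1)$ to $n^{-2}\sum_iY_i^2$.

We have shown that $n^{-2}\sum_{i\ge1}Y_i(t)^2=z(u(t))+o(1)$. Since $du/dt\le2\eps/D$, the identity (\ref{eq:LY}) gives (\ref{eq:qz}).

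\emph{Step 3: the strategy respects the cap.} By (\ref{eq:qz}) and Lemma \ref{lem:main}(i), $q\le2$ and $s\le27$ on $[0,\tau]$. If $q\le1-\alpha$ on $[0,t]$, then $l(t)\ge1-\alpha/4$. Otherwise $q(t)\ge1-2\alpha$, because $z$ is increasing. In both cases $s(t)\ge0.9$. Hence $\tau=t_*$, and $t_*\le\Gamma$ by (\ref{eq:tau}).

When $z(u(t))\in(\kappa+\alpha,1-2\alpha)$, we have $t\ge T$ and $q\le1-\alpha$ on $[0,t]$, and $q$ varies by $o(1)$ on $[t-T,t]$. Lemma \ref{lem:main}(ii) then gives $s\ge2\ell(z)-21\alpha\ge f(z)+\alpha$. At all other times $f(z)=1/4$, so again $s\ge f(z)+\alpha$. The intensity (\ref{eq:feed}) is thus at most $(1-\alpha/27)\eps n$. Since $\eps n\ge\theta_3n/\ln n$, Lemma \ref{lem:mart} with $a=\alpha/54$ shows that no unit interval contains more than $\eps n$ feeds.

\emph{Step 4: collapse.} Let $t'$ be the time at which $z=1+2\alpha$. Then $R(t')=\Ru e^{27\alpha/(2\eps)}$, and $q\ge1+\alpha$ on $[t',t_*]$. Apply Lemma \ref{lem:main}(iii) with a sufficiently small constant in place of $\alpha$, and then (\ref{eq:A}). This shows that $V_0\le10^{-6}n$ at a bounded time after $t'$.

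Between that time and $t_*-1$, the clock $\Lambda$ increases by more than $\Ru$. Lemma \ref{lem:small}(ii) therefore gives $V_0\le Cn/D$ on $[t_*-1,t_*]$. The fed rivals have $V_i\le C\beta_i$ by (\ref{eq:A}), and the others have $V_i\le3\ln^2n$. Thus
\begin{equation}\label{eq:all}
\max_{0\le i\le d}V_i\le Cn/D\qquad\text{on }[t_*-1,t_*].
\end{equation}
Since $s(t_*)\ge1$, every share at time $t_*$ is $O(D^{-2})$. This proves (a).

If $\kappa>0$, the adversary now stops. At all later times $S\ge d\ge\kappa n^2/2$, so $\rho\le2/(\kappa n)$. Apply Lemma \ref{lem:small}(ii) with $x=\eta n$ and $\bar t=e^{cn}$, where $\eta$ is small in terms of $\kappa$ and $\xi$, and $c=\eta/64$. It gives $V_i\le3\eta n$ for every $i$ up to time $e^{cn}$. Every share is then at most $18\eta^2/\kappa\le\xi$. This proves (b).

\emph{Step 5: takeover.} Suppose that $d\le n^2/\ln^7n$. Then $d\ln^4n=o(\eps^2n^2)$. The adversary pauses during $(t_*,t_*+1]$. After that it feeds type $1$ at evenly spaced times, $\lfloor\eps n\rfloor$ times per unit.

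Only $O(n)$ sites are attached during $[t_*,t_*+3]$. By (\ref{eq:all}), $q$ falls by at most $O(1/D)$ in that period. For $t\ge t_*+3$ we have
\begin{equation}\label{eq:L1}
L_1(t)\ge P_1(t-1)\ge\lfloor\eps n\rfloor .
\end{equation}
Hence $\rho\le4/(\eps^2n)$ for all $t\ge t_*$. Since $\eps^2D\to\infty$, Lemma \ref{lem:small}(ii) applies from time $t_*$ to every type $i\ne1$.

Its first bound, together with $\sum_i\beta_i^2=O(n^2)$, gives $\sum_{i\ne1}L_i^2\le Cn^2$ on $[t_*,n^2]$. The barrier argument of Lemma \ref{lem:main}, with $b=4$ and $z=0$, applies equally to type $1$ and gives $L_1\le5n$. So $\rho\ge c/n$ on $[t_*,n^2]$. By (\ref{eq:tau}),
\[
\Lambda(t-1)-\Lambda(t_*)\ge c\,e^{\theta_3/\eps}/n\qquad(\Gamma\le t\le n^2).
\]
Now use the second bound of Lemma \ref{lem:small}(ii) for type $0$ and the other rivals fed before $t_*$, and the first bound for those never fed. For $\Gamma\le t\le n^2$ this gives
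\[
\sum_{i\ne1}L_i(t)^2\le C\,m(\Rb)\,n^2e^{-2\theta_3/\eps}+Cd\ln^4n=o(\eps^2n^2).
\]
Together with (\ref{eq:L1}), this shows that $p_1=1-o(1)$ and proves (c). \hfill$\square$

\subsection{Collapse without an adversary}

The threshold $\theta(\kappa)$ vanishes as $\kappa\to1$. Beyond that point the roots alone carry too much weight.

\begin{theorem}\label{thm:cap}
Suppose that there is no adversary, that $n\to\infty$, and that $d/n^2\to\kappa\in(1,\infty)$. For every $\xi>0$ there are constants $T'$ and $c>0$ such that, for large $n$, with probability at least $1-1/n$, every type has share at most $\xi$ throughout $[T',e^{cn}]$.
\end{theorem}

\emph{Proof:} Since $S\ge d$, we have $\rho\le1/n$ for $t\ge0$. Use the estimate for unfed rivals in Step 2 of the last proof, with $\Lambda=O(1/n)$ in place of $\Rb$. On every bounded time interval it gives $V_i\le3\ln^2n$ for $i\ge1$, and $q=\kappa+o(1)$. For any fixed $\eta>0$, Lemma \ref{lem:main}(iii) and (\ref{eq:A}) then give $V_0\le\eta n$ at some constant time $T'-1$. For small $\eta$, Lemma \ref{lem:small}(ii) with $x=\eta n$ keeps every $V_i$ below $3\eta n$ until time $e^{\eta n/64}$. From time $T'$ until then, every share is at most $9\eta^2$. \hfill$\square$

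\subsection{Summary of results}

The theorems are easiest to interpret when the adversary's resources are fixed and only the arrival rate grows. Recall that $c_*=\theta(0)=\frac{27}8(1-\ln2)$.

\begin{cor}\label{cor:fixed}
For every $\xi>0$ there is $\eps_0>0$ such that the following holds for all fixed $0<\eps<\eps_0$, $d\ge1$ and $H\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $\Gamma\le e^{(c_*-\xi)/\eps}$, the conclusion of Theorem \ref{thm:safe} holds.
\item[(ii)] If $\Gamma\ge e^{(c_*+\xi)/\eps}$, then for all large $n$ some strategy achieves $p_1\ge1-\xi$ throughout $[\Gamma,n^2]$, with probability at least $1-1/n$.
\end{itemize}
\end{cor}

\emph{Proof:} Otherwise one of the two statements fails for a sequence $(\eps_k,d_k,H_k)$ with $\eps_k\to0$. Choose $n_k\ge\max\{k,d_k\}$ at which it fails, taking $c=1/k$ in case (i). The resulting sequence satisfies (\ref{eq:regime}) with $\kappa=0$, and contradicts Theorem \ref{thm:safe} or Theorem \ref{thm:attack}(c). \hfill$\square$

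For each fixed $d$, the main sub-DAG thus withstands a positive adversarial rate for an exponentially long time. This is a stochastic and adversarial counterpart of the local stability proved in \cite{FKS}. As $d$ grows, the largest rate that it withstands is
\[
\eps=\frac{\frac{27}{4}(1-\ln2)+o(1)}{\ln d}.
\]
An adversary may always use less than its allowance. So every fixed $\eps>0$ permits a double spend at high load, using a number of rivals and a number of delay periods that do not depend on $\lambda$.

\section{Conclusions and Future Work}
\label{sec:end}

We have found the double-spending threshold of the random tip selection model at high arrival rate, for an adversary of small capped rate. A single potential function gives the security bound and identifies the optimal attack. The weakness it exposes comes from many losing sub-DAGs of different sizes, each negligible by itself.

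The results are asymptotic. They do not cover equality at the threshold, and they do not give the exact critical rate for a small fixed $d$. They also keep the simplifications of \cite{FKS}: one common view of the ledger, a constant delay, pairwise incompatible types, instantaneous redrawing of tips, and no expiry of old tips. The roots of the rivals are present from time $0$. The dependence on $\kappa$, and Theorem \ref{thm:cap}, use the convention that the same tip may be drawn twice.

The bound on attack time suggests a defence. If losing sub-DAGs were removed from the tip pool after $H$ delay periods, one might expect a rate of order $1/\ln H$ to be tolerated for exponentially long times. Proving this for a rule that nodes can apply from their local views is a natural next step. Another is to find the threshold when each transaction approves more than two tips.

\end{document}
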